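# Communication-Optimal Sketching for Randomized Tucker Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized Tucker algorithms begin by multiplying each of the $d$ unfoldings of a tensor by a random test matrix. For an $n\times\dots\times n$ tensor with target rank $r$ on $P$ processors, the algorithm of Minster, Li, and Ballard does this with $O(rn/P^{1/d})$ words of communication per processor. We determine how much communication is needed when the test matrices and the data layout are drawn together. With $O(r)$ columns per sketch, all $d$ sketches can be formed with no communication if $P\le r/\log r$. From a constant multiple of this threshold up to $P=(r/\log r)^d$, the optimal cost is
$$\Theta\Big(n\,(r/P)^{1/(d-1)}(\log r)^{(d-2)/(d-1)}\Big).$$
The lower bound allows any layout, any data-oblivious test matrices, and nonlinear messages. The algorithm that attains it reads the tensor once and matches the error bound of dense Gaussian sketching, within a factor $1+\varepsilon$, on every input.

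## 1. Introduction

A Tucker decomposition compresses a multiway array into a small core and one factor matrix per mode. The arrays that most need compression are spread over many processors, where moving data can cost more than arithmetic. Randomized algorithms obtain the factor matrices from $d$ sketches $Y_j=X_{(j)}\Omega_j$. Minster, Li, and Ballard [1] take each $\Omega_j$ to be a Kronecker product and form the sketches with $O(rn/P^{1/d})$ words per processor. Their kernel is optimal within a class of algorithms for multiplying a tensor by several matrices [2].

That optimality result treats the computation as given. A randomized algorithm is free to choose its test matrices, and it can draw them from the same seed as the data layout. We ask what this freedom is worth. In particular, can all $d$ sketches be formed with no communication? One sketch can, if each processor stores whole slices in that mode. But slices in different modes intersect, so this idea cannot serve two modes at once.

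Put $\kappa=r/\log r$. In the model of §2, the least cost of forming $d$ sketches with $O(r)$ columns is
$$
0\quad\text{if }P\le\kappa,\qquad\qquad
\Theta\Big(n\log r\,(\kappa/P)^{1/(d-1)}\Big)\quad\text{if }C\kappa\le P\le\kappa^d ,
$$
where $C$ depends only on $d$. For three-way tensors, the cost $rn/P^{1/3}$ becomes $n\sqrt{r\log r/P}$.

After discussing earlier work in §3, we give the algorithm in §4. Each index receives a random label, and fibers are sketched in groups determined by sums of labels. In §5 we prove that these sketches are essentially as accurate as dense Gaussian ones.

In §6 we use the same labels to assign entries to processors. Each entry of each initial sketch then depends on the data of only one processor. For $P\le\kappa$, the entire decomposition, core included, communicates $O((rn+r^d)/P)$ words per processor, which is proportional to that processor's share of the output.

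The lower bounds are in §7. They also show that both changes are needed. The cost stays at $\Omega(rn/P^{1/d})$ if the layout is independent of the test matrices, or if the test matrices are Gaussian Kronecker products.

Our results are asymptotic, and we report no experiments. As in [2], the algorithm chooses where the input is initially stored. Moving a tensor that is already in another layout would cost more than we save.

## 2. Background

### 2.1. Tensor notation and operations

Let $\mathcal X\in\mathbb R^{n\times\dots\times n}$ have $d$ modes, with entries indexed by $x\in[n]^d$. The columns of the unfolding $X_{(j)}$ are the mode-$j$ fibers, and its rows are the mode-$j$ slices. The product $\mathcal X\times_jA$ has mode-$j$ unfolding $AX_{(j)}$. We write $\|\cdot\|$ for Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm. Logarithms are natural. Set
$$\tau_j(\mathcal X)^2=\sum_{i>r}\sigma_i^2(X_{(j)}),\qquad \tau(\mathcal X)^2=\sum_{j=1}^d\tau_j(\mathcal X)^2 .$$

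### 2.2. Randomized Tucker algorithms

The sequentially truncated higher-order SVD (STHOSVD) returns an approximation of rank $(r,\dots,r)$ with error at most $\tau(\mathcal X)$ [3, Theorem 6.5]. For orthogonal projectors $\Pi_j$, we have [3, Theorem 5.1]
$$\|\mathcal X-\mathcal X\times_1\Pi_1\cdots\times_d\Pi_d\|^2\le\sum_j\|(I-\Pi_j)X_{(j)}\|^2. \tag{2.1}$$

The randomized range finder takes $\Pi$ to be the projector onto a subspace containing the range of $A\Omega$. Split the SVD of $A$ after $r$ terms as $U_1\Sigma_1V_1^\top+U_2\Sigma_2V_2^\top$. If $V_1^\top\Omega$ has full row rank, then [4, Theorem 9.1]
$$\|(I-\Pi)A\|^2\le\|\Sigma_2\|^2+\|\Sigma_2V_2^\top\Omega\,(V_1^\top\Omega)^\dagger\|^2. \tag{2.2}$$
For a dense Gaussian $\Omega$ with $r+p$ columns, $p\ge2$, the right side has mean $(1+\frac r{p-1})\|\Sigma_2\|^2$.

### 2.3. Communication model

A *scheme* with $\ell$ columns draws a layout $\pi:[n]^d\to[P]$, test matrices $\Omega_1,\dots,\Omega_d\in\mathbb R^{n^{d-1}\times\ell}$, and a protocol. The draw is independent of $\mathcal X$ and is known to all processors.

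Processor $u$ starts with the entries indexed by $\pi^{-1}(u)$. The protocol is a fixed sequence of messages. Each word sent is a continuous function of the sender's entries and the words it has received. At the end, each entry of each $Y_j=X_{(j)}\Omega_j$ is known to a designated processor. No processor is designated for more than $2\ell n/P+1$ entries of one $Y_j$.

The *cost* is the largest number of words sent and received by one processor, over all draws. The scheme is *valid* if, for each tensor whose unfoldings all have rank at most $r$,
$$\Pr\big[\operatorname{range}Y_j=\operatorname{range}X_{(j)}\text{ for all }j\big]\ge 3/4 .$$

Throughout, $d\ge3$ is fixed, $r$ is sufficiently large in terms of $d$, and $P$ is a power of two with
$$P\le\kappa^d,\qquad n\ge2rP^{1/d}. \tag{2.3}$$
The second condition says that a cubical local block has side at least twice the target rank. Implied constants depend on $d$ and, where it appears, on the accuracy $\varepsilon$. We define
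$$W=n\log r\cdot\max\big\{\kappa/P,\ (\kappa/P)^{1/(d-1)}\big\}.$$
Thus $W=rn/P$ when $P\le\kappa$, and (2.3) gives $W\ge n/P^{1/d}\ge2r$.

## 3. Related Work

**Randomized Algorithms.** Tucker decompositions have been computed with Kronecker sketches [1], Khatri–Rao sketches [5, 6], and TensorSketch [7]. We group fibers with the additive hash function of Pagh's TensorSketch [8], and then give each group a small Gaussian sketch. Block-diagonal sketches of a single matrix were studied by Srinivasa, Davenport, and Romberg [9]; see also [10]. We recover the core from a sketch as in Sun et al. [5], and truncate it as in [1]. Sparse test matrices already achieve $O(\log r)$ operations per entry [11], so our contribution concerns communication and not arithmetic.

**Error Analysis.** Our bound on the weight of a group adapts the argument of Pătraşcu and Thorup [12] for simple tabulation hashing. Our embedding bound splits a Gaussian variable into creation and annihilation parts, a standard device in operator space theory (see, e.g., [13]). We prove both bounds in the forms needed here.

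**Parallel Algorithms.** The lower bounds in [2], and those for Khatri–Rao products in [14], assume that each multilinear product is evaluated on a single processor. We use instead a dimension argument that goes back to Abelson [15]. Ju, Zhang, and Solomonik [16] derive communication bounds from ranks of submatrices of Kronecker products, and Appendix C uses a compression argument of that kind. Balls-and-bins arguments for sketching lower bounds appear in [17].

Our layout is a randomized relative of multipartitioning, which was designed for line sweeps in several directions [18]. We know of no earlier work that correlates the layout with the sketches of all modes, or that forms valid sketches of all modes with $o(rn/P^{1/d})$ words.

## 4. Sequential Algorithm

### 4.1. Test Matrices

Let $g$ and $m$ be powers of two such that $B=gm$ satisfies $\kappa\le B\le r$. We choose them in §6. Each index $i\in[n]$ of each mode $k$ receives an independent uniform *label*
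$$(a_k(i),c_k(i))\in\mathbb Z_g\times\mathbb Z_m .$$
The mode-$j$ fiber with indices $(x_k)_{k\ne j}$ belongs to the *bucket*
$$\Big(\big(a_k(x_k)\big)_{k\ne j},\ \sum_{k\ne j}c_k(x_k)\Big)\in\mathbb Z_g^{d-1}\times\mathbb Z_m. \tag{4.1}$$

Given a partition of row indices into buckets, a *block Gaussian matrix of width $t$* has $t$ columns for each bucket. These columns have independent $N(0,1/t)$ entries in the rows of that bucket, and zeros elsewhere.

Let $S_j$ be block Gaussian for the buckets (4.1). Let $\Psi_j\in\mathbb R^{n\times Bt}$ be block Gaussian for the partition of the mode-$j$ indices by label. Let $\Gamma_j$ be a standard Gaussian matrix with one row for each column of $S_j$ and with $\ell=r+p$ columns, where $2\le p\le r$. All Gaussian entries are independent.

### 4.2. Randomized HOSVD with Shared Labels

**Algorithm 4.1.**

1. Draw the labels and the matrices $S_j,\Psi_j,\Gamma_j$.
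2. Form $H_j=X_{(j)}S_j$ for each $j$, and $\mathcal Z=\mathcal X\times_1\Psi_1^\top\cdots\times_d\Psi_d^\top$.
3. Form $Y_j=H_j\Gamma_j$, and let $\hat U_j$ be the orthonormal factor of its thin QR factorization.
4. Form $\hat{\mathcal G}=\mathcal Z\times_1(\Psi_1^\top\hat U_1)^\dagger\cdots\times_d(\Psi_d^\top\hat U_d)^\dagger$.
5. Truncate $\hat{\mathcal G}$ to rank $(r,\dots,r)$ by STHOSVD, and multiply its $j$th factor by $\hat U_j$. Call the resulting Tucker tensor $\mathcal T$.

Only step 2 reads $\mathcal X$. Each row of $S_j$ and $\Psi_j$ has $t$ nonzero entries, and we will take $t=O(\log r)$. This step therefore takes $O(n^d\log r)$ operations.

## 5. Error Analysis

### 5.1. Matrix Bound

We first bound the weight in a bucket, and then show that light buckets give an embedding. The two lemmas are proved in Appendices A and B.

**Lemma 5.1.** *Let $1\le q<d$, and let $w:[n]^q\to[0,1]$ have total weight at most $2r$. Assign the points of $[n]^q$ to buckets by rule (4.1), applied to $q$ modes. With probability at least $1-r^{-2}$, every bucket has weight at most $C_1\log r$, where $C_1$ depends only on $d$.*

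**Lemma 5.2.** *Let $V$ have $k$ orthonormal columns. Fix a partition of its rows into blocks $V_\beta$ with $\|V_\beta\|^2\le\mu$. Let $S$ be block Gaussian of width $t$ for this partition, and put $M=V^\top SS^\top V$.*

*(a) If $V^\top z=0$, then $\mathbb E\|V^\top SS^\top z\|^2\le\frac{\mu+1}t\|z\|^2$.*

*(b) If $h\ge1$ is an integer and $\eta=\sqrt{(\mu+2h)/t}\le1$, then $\Pr[\|M-I\|_2>5e\eta]\le ke^{-2h}$.*

For $0<\theta\le1/2$, put $\mu=C_1\log r$ and $h=\lceil2\log r\rceil$, and let $t$ be the least integer for which $5e\eta\le\theta$. Then $t=\Theta(\theta^{-2}\log r)$ and $(\mu+1)/t\le\theta^2/4$. For $k\le2r$, the probability in (b) is at most $r^{-2}$.

**Theorem 5.3.** *For each $j$ there is an event $\mathcal E_j$ of probability at least $1-2r^{-2}$, determined by the labels and $S_j$, such that*
$$\mathbb E\Big[1_{\mathcal E_j}\|(I-\hat U_j\hat U_j^\top)X_{(j)}\|^2\Big]\le(1+2\theta)\Big(1+\frac r{p-1}\Big)\tau_j(\mathcal X)^2 .$$
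*If $X_{(j)}$ has rank at most $r$, then on $\mathcal E_j$ both $H_j$ and $Y_j$ almost surely have the same range as $X_{(j)}$.*

*Proof.* Split the SVD of $X_{(j)}$ as in §2.2, and drop the subscript $j$. Put
$$F=V_1^\top S,\qquad N=\Sigma_2V_2^\top S,\qquad M=FF^\top .$$
Use the squared row norms of $V_1$ as weights. Let $\mathcal E$ be the event that every bucket has weight at most $\mu$ and $\|M-I\|_2\le\theta$. The lemmas bound its probability. On $\mathcal E$, the matrix $F$ has full row rank, and so does $F\Gamma$ almost surely. This proves the last claim.

Write $N=NF^\dagger F+N_\perp$. The rows of $N_\perp$ are orthogonal to those of $F$, so given $S$ the matrices $N_\perp\Gamma$ and $F\Gamma$ are independent. Moreover,
$$N\Gamma(F\Gamma)^\dagger=NF^\top M^{-1}+N_\perp\Gamma(F\Gamma)^\dagger .$$
The inverse of the Wishart matrix $F\Gamma\Gamma^\top F^\top$ has mean $M^{-1}/(p-1)$. On $\mathcal E$ we have $\|M^{-1}\|_2\le1+2\theta\le2$, and hence
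$$\mathbb E_\Gamma\|N\Gamma(F\Gamma)^\dagger\|^2\le4\|NF^\top\|^2+\frac{(1+2\theta)r}{p-1}\|N\|^2 .$$

Condition on labels for which the buckets have weight at most $\mu$. Then $\mathbb E\|N\|^2=\|\Sigma_2\|^2$. Lemma 5.2(a), applied to each column of $V_2$, gives $4\,\mathbb E\|NF^\top\|^2\le\theta^2\|\Sigma_2\|^2$. Substituting into (2.2) completes the proof. ∎

### 5.2. Tensor Bound

The core sketch reuses the labels. This is harmless because $\hat U_j$ depends only on the labels of the other modes.

**Theorem 5.4.** *Let $0<\varepsilon\le1$. There is a width $t=O(\varepsilon^{-2}\log r)$ such that, for every $\mathcal X$, Algorithm 4.1 satisfies*
$$\Big(\mathbb E\big[1_{\mathcal E}\|\mathcal X-\mathcal T\|^2\big]\Big)^{1/2}\le(1+\varepsilon)\Big(1+\frac r{p-1}\Big)^{1/2}\tau(\mathcal X)+\tau(\mathcal X)$$
*for an event $\mathcal E$ of probability at least $1-4d/r^2$.*

*Proof.* Put $\Pi_j=\hat U_j\hat U_j^\top$ and $M_j=\hat U_j^\top\Psi_j\Psi_j^\top\hat U_j$. The squared row norms of $\hat U_j$ sum to $\ell\le2r$ and are independent of the mode-$j$ labels. Let $\mathcal L_j$ be the event that each label carries weight at most $\mu$, and let $\mathcal M_j$ be the event $\|M_j-I\|_2\le\theta$. By Lemma 5.1 with $q=1$ and Lemma 5.2(b), the event
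$$\mathcal E=\bigcap_j(\mathcal E_j\cap\mathcal L_j\cap\mathcal M_j)$$
has the stated probability.

Let $\mathcal T_0=\mathcal X\times_1\Pi_1\cdots\times_d\Pi_d$, and let $\hat{\mathcal T}$ be the approximation before step 5. On $\mathcal E$, the tensor $\hat{\mathcal T}$ is obtained from $\mathcal X$ by applying $\Pi_j+E_j$ in each mode, where
$$E_j=1_{\mathcal M_j}\,\hat U_jM_j^{-1}\hat U_j^\top\Psi_j\Psi_j^\top(I-\Pi_j).$$

Condition on everything except the Gaussian entries of the $\Psi_j$, and suppose that every $\mathcal L_j$ holds. The $E_j$ are independent, and Lemma 5.2(a) gives $\mathbb E\,E_j^\top E_j\preceq\theta^2(I-\Pi_j)$.

For $J\subseteq[d]$, let $\mathcal X_J$ be the result of applying $I-\Pi_j$ in the modes of $J$ and $\Pi_j$ in the others. These tensors are orthogonal, and those with $J\ne\emptyset$ sum to $\mathcal X-\mathcal T_0$. Expanding the product and using the Minkowski and Cauchy–Schwarz inequalities, we obtain the conditional bound
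$$\Big(\mathbb E\,1_{\mathcal E}\|\hat{\mathcal T}-\mathcal T_0\|^2\Big)^{1/2}\le\sum_{J\ne\emptyset}\theta^{|J|}\|\mathcal X_J\|\le\sqrt{(1+\theta^2)^d-1}\;\|\mathcal X-\mathcal T_0\|. \tag{5.1}$$

Projection does not increase singular values, and each $\tau_j$ is 1-Lipschitz. The error of step 5 is therefore at most $\tau(\hat{\mathcal T})\le\tau(\mathcal X)+\sqrt d\,\|\hat{\mathcal T}-\mathcal T_0\|$. Thus
$$\|\mathcal X-\mathcal T\|\le\|\mathcal X-\mathcal T_0\|+(1+\sqrt d)\|\hat{\mathcal T}-\mathcal T_0\|+\tau(\mathcal X).$$
Apply (5.1), (2.1), and Theorem 5.3, with $\theta$ a sufficiently small multiple of $\varepsilon$. ∎

## 6. Parallel Algorithms

### 6.1. Skewed Layout

Let $g$ be the largest power of two not exceeding $\max\{1,(P/\kappa)^{1/(d-1)}\}$. By (2.3), $m_0=P/g^d$ is a positive integer. Let $m$ be the least power of two with $m\ge m_0$ and $gm\ge\kappa$. There are two cases.

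- If $P\le\kappa$, then $g=1$, $m_0=P$, and $m<2\kappa$.
- If $P>\kappa$, then $m=m_0$ and $gm=P/g^{d-1}<2^{d-1}\kappa$.

In both cases $\kappa\le B\le r$ and $Bt=O(r)$.

Index the processors by $\mathbb Z_g^d\times\mathbb Z_{m_0}$, and store entry $x$ on
$$\pi(x)=\Big(a_1(x_1),\dots,a_d(x_d),\ \sum_{k=1}^dc_k(x_k)\bmod m_0\Big). \tag{6.1}$$
Call the set of entries with a given $d$-tuple of labels a *box*. Each processor owns $B^d/P$ whole boxes.

Since $n/B=\Omega(\log r)$, the Chernoff bound shows that every label is used $O(n/B)$ times in each mode, except with probability $r^{-2}$. In the exceptional case we substitute a fixed balanced labeling and count the run as a failure. Each processor then stores $O(n^d/P)$ entries.

### 6.2. Cost Analysis

**Theorem 6.1.** *Fix $\varepsilon$, and use the layout (6.1).*

*(a) Step 2 requires no communication. If $P\le\kappa$, the matrices $\Omega_j=S_j$ give a valid scheme with $O(r)$ columns and cost zero.*

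*(b) The matrices $\Omega_j=S_j\Gamma_j$ give a valid scheme with $r+p$ columns and cost $O(W)$.*

*(c) All of Algorithm 4.1 can be run with $O(W+r^d/P+r^2)$ words per processor. For $P\le\kappa$, this is $O((rn+r^d)/P)$.*

*Proof.* Validity follows from Theorem 5.3.

(a) An entry of $H_j$ involves only entries of $\mathcal X$ with one index $x_j=i$ and with fibers in one bucket. The bucket (4.1) and the label of $i$ together determine (6.1). All these entries therefore have the same owner, whichever mode $j$ is considered. Likewise, an entry of $\mathcal Z$ involves only one box.

If $P\le\kappa$, then $S_j$ has $mt=O(r)$ columns, and each processor computes exactly a fraction $1/P$ of every row of $H_j$.

(b) A processor meets $O(n/g)$ rows of $H_j$ and computes $tm/m_0$ entries in each. In both cases of §6.1, this totals $O(W)$ entries.

If $P\le n$, redistribute $H_j$ so that each processor has at most $\lceil n/P\rceil$ whole rows, and multiply by $\Gamma_j$ locally. If $P>n$, split each row evenly among $\lfloor P/n\rfloor$ processors, multiply locally, and finish with a reduce-scatter. The redistribution costs $O(W)$, and the reduce-scatter costs $O(\ell)=O(W)$.

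(c) Compute each QR factorization along a binary tree, assigning each processor at most one interior node. This costs $O(r^2)$ words per processor. An all-reduce gives every processor the matrices $\Psi_j^\top\hat U_j$ at the same cost.

The tensor $\mathcal Z$ has $O(r^d)$ entries and is evenly distributed. Before each mode product in steps 4 and 5, redistribute the current tensor by whole fibers, at cost $O(r^d/P+r)$. Each SVD in step 5 needs one more QR tree and a broadcast of $O(r^2)$ words. Finally, $r^2\le r^d/P$ when $P\le\kappa$. ∎

**Remark 6.2.** For small $P$, a scheme of cost zero needs hardly more than $r$ columns. Take $g=1$, $m=m_0=P$, and $t=\lceil r/P+2\sqrt{dr}\,\rceil$. Choose at most $r$ fibers spanning the range of $X_{(j)}$. Their buckets are uniform and pairwise independent, so the variances of the bucket counts sum to at most $r$. By Chebyshev's inequality, some count exceeds $t$ with probability at most $1/(4d)$.

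Otherwise, some matrix with the sparsity pattern of $S_j$ selects all these fibers, so a Gaussian $S_j$ preserves the range almost surely. The scheme is thus valid with $r+O(P\sqrt r)$ columns.

### 6.3. Comparison to Previous Work

Table 1 lists the words per processor, up to constants. Its second row uses the all-at-once kernel of [1] for the core as well as the sketches.

| Algorithm | Sketches | Remaining steps |
|---|---|---|
| Minster, Li, and Ballard [1] | $rn/P^{1/d}$ | $rn^{d-1}/P^{1-1/d}$ |
| [1] with all-at-once core | $rn/P^{1/d}$ | $rn/P^{1/d}+r^d$ |
| Algorithm 4.1, $P\le\kappa$ | $0$ for $H_j$; $rn/P$ for $Y_j$ | $r^d/P$ |
| Algorithm 4.1, $P>\kappa$ | $n\log r\,(\kappa/P)^{1/(d-1)}$ | $r^d/P+r^2$ |

*Table 1. Communication costs under (2.3).*

Part of the saving is available on an ordinary processor grid. If $P=g^d$, take $m_0=1$ and choose $m$ as before. Then (6.1) is the Cartesian layout of [1] with randomly assigned indices, and the proof of Theorem 6.1(b) gives cost $O(rn/P^{2/d})$.

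## 7. Communication Lower Bounds

Fix a draw of a scheme. For a processor $u$, let $A_j(u,i)$ be the set of columns in which $u$ owns an entry of row $i$ of $X_{(j)}$. Let $\rho_j(u,i)$ be the rank of the corresponding rows of $\Omega_j$. Define
$$R=\max\sum_{i=1}^n\rho_j(u,i),$$
where the maximum is over all draws, processors, and modes.

**Lemma 7.1.** *Every scheme has cost at least $R-2\ell n/P-1$.*

*Proof.* Fix a draw, a processor $u$, and a mode $j$ attaining $R$. Set the entries of all other processors to zero. Then $Y_j$ is a linear function of the entries of $u$, and this function has rank $R$.

The words sent by $u$ determine everything that the other processors compute. Together with the entries of $Y_j$ assigned to $u$, they determine $Y_j$. These numbers therefore define a continuous injection on a complement of the kernel, which has dimension $R$. By invariance of domain, there are at least $R$ of them. ∎

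### 7.1. Restricted Schemes

Neither the layout nor the test matrices can give the saving alone. The next result is proved in Appendix C.

**Theorem 7.2.** *(a) If a valid scheme draws its layout independently of its test matrices, then $R\ge\frac12rn/P^{1/d}$.*

*(b) If each $\Omega_j$ is a Kronecker product of $d-1$ Gaussian $n\times s$ matrices, with $\ell=s^{d-1}\le2r$, then $R\ge2^{-d}\ell n/P^{1/d}$, however the layout is drawn.*

Thus, once $P$ exceeds a constant, the sketching cost of [1] is optimal up to a constant factor for its test matrices, among all protocols of §2.3.

### 7.2. General Schemes

A processor that meets many slices pays for each of them. A processor that meets few slices must own long pieces of individual fibers, and we can place many linearly independent columns across those pieces. The following estimate, proved in Appendix D, quantifies the second effect.

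**Lemma 7.3.** *Put $L=\log r$ and $K=8(4d)^{d-2}$. Let $N$ be binomial with $f$ trials and mean $\nu$. If $\rho\ge0$ is an integer with $f\ge2\rho$ and $\nu\ge K\rho^{d-1}/L^{d-2}$, then*
$$\Pr[N\le\rho]\le e^{-\nu/\sqrt r}.$$

**Theorem 7.4.** *If $P\ge\kappa$, every valid scheme has $R\ge W/(7d)$.*

*Proof.* Choose $z\in[n]^{d-1}$ uniformly. Let $T\subseteq[n]$ contain each index independently with probability $r/(2n)$. These choices are independent of the scheme. Put
$$\rho(u,z)=\min_{j<d}\rho_j(u,z_j).$$
Say that there is an *overflow* if some processor $u$ owns more than $\rho(u,z)$ of the positions $(z,i)$, $i\in T$. We bound the probability of an overflow from both sides.

*Validity makes overflow unlikely.* Suppose $|T|<r$. For each $j<d$, fix an injection $\sigma_j:T\to[n]\setminus\{z_j\}$. For every $j<d$ and $i\in T$, place a one at the position obtained from $(z,i)$ by changing coordinate $j$ to $\sigma_j(i)$. Let all other entries of $\mathcal X$ be zero. This tensor has at most $r$ nonzero slices in each mode.

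Row $\sigma_j(i)$ of $X_{(j)}$ is the coordinate vector of the mode-$j$ fiber through $(z,i)$. If $Y_j$ has the correct range, multiplication by $\Omega_j$ is injective on the row space of $X_{(j)}$. The rows of $\Omega_j$ belonging to these $|T|$ fibers are then independent. Those for which $u$ owns $(z,i)$ are indexed by members of $A_j(u,z_j)$, so there are at most $\rho_j(u,z_j)$ of them.

Success in all modes therefore excludes an overflow. By validity and the Chernoff bound for $|T|$,
$$\Pr[\text{overflow}]\le\tfrac14+e^{-r/6}. \tag{7.1}$$

*Small $R$ makes overflow likely.* Put $\gamma=2Kn/(rL^{d-2})$. Since $n\ge2r\kappa^{1/d}$ and $r$ is large, $\gamma\ge2$. Suppose that
$$\gamma PR^{d-1}\le n^d/2, \tag{7.2}$$
and fix any draw of the scheme.

Let $f(u,z)$ be the number of positions $(z,i)$, $i\in[n]$, owned by $u$. Call $(u,z)$ *crowded* if $f(u,z)\ge\gamma\rho(u,z)^{d-1}$. The number of positions belonging to pairs that are not crowded is at most
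$$\gamma\sum_u\sum_z\prod_{j<d}\rho_j(u,z_j)\le\gamma PR^{d-1}\le n^d/2 .$$
Hence, for at least one third of the $z$, crowded pairs account for at least $n/4$ of the positions $(z,i)$.

Fix such a $z$. The numbers of selected positions owned by the processors are independent binomial variables, with means $rf(u,z)/(2n)$. Lemma 7.3 applies to every crowded pair, and the means of these pairs sum to at least $r/8$. It follows that
$$\Pr[\text{overflow}]\ge\tfrac13\big(1-e^{-\sqrt r/8}\big).$$

For large $r$ this contradicts (7.1). So (7.2) fails, which gives
$$R>n\Big(\frac{rL^{d-2}}{4KP}\Big)^{1/(d-1)}=\frac W{(4K)^{1/(d-1)}} .$$
Finally, $(4K)^{1/(d-1)}=4d\,(8/d)^{1/(d-1)}\le7d$. ∎

**Corollary 7.5.** *For every sufficiently large constant $A$ there is a constant $C$ with the following property. Under (2.3), the least cost of a valid scheme with at most $Ar$ columns is zero for $P\le\kappa$, and is $\Theta(W)$ for $P\ge C\kappa$.*

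*Proof.* Theorem 6.1 gives the upper bounds. For $P\ge\kappa$ and $\ell\le Ar$,
$$2\ell n/P\le2A(\kappa/P)^{(d-2)/(d-1)}W .$$
Lemma 7.1 and Theorem 7.4 give the lower bound once $P/\kappa$ is large enough. ∎

## 8. Conclusions and Future Work

The cost $rn/P^{1/d}$ is unavoidable when the layout is chosen separately from the test matrices. When they are drawn together, sketching all modes is free of communication up to order $r/\log r$ processors, and this threshold is sharp. Beyond it, the optimal cost is given up to constant factors by Corollary 7.5.

Several questions remain. Our constants are large, and we have not optimized the number of messages. The matrices $S_j$ use $O(n^{d-1}\log r)$ random values, far more than a Kronecker product, so it would be useful to give their blocks Kronecker structure. Finally, our lower bounds concern data-oblivious sketches of the form $X_{(j)}\Omega_j$. They do not cover algorithms that select fibers after inspecting the data.

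## Appendix A. Proof of Lemma 5.1

Call a pair (mode, index) a *character*, so that each point of $[n]^q$ has $q$ characters. Once the labels of all but one of them are fixed, the bucket of the point is an injective function of the last label. Thus a point with an unrevealed character falls in a specified bucket with conditional probability at most $1/B$.

*Splitting into light groups.* Repeatedly pick a character that occurs in the remaining points, and remove the points containing it as one group. Suppose the remaining points use at most $v$ characters in every mode, and exactly $v$ in some mode. One character of that mode carries weight at most
$$\min\{2r/v,\ v^{q-1}\}\le(2r)^{1-1/q}.$$
We always pick such a character. For large $r$, every group $G$ then has $w(G)/B\le r^{-1/(2q)}$.

*The contribution of one group.* Let $k=8q+1$. Call a sequence $(y_1,\dots,y_k)$ in $G$ *fresh* if each term has a character absent from all earlier terms. A fresh sequence lies in a single bucket with probability at most $B^{1-k}$. Let $Z_G$ be the sum of $\prod_iw(y_i)$ over the fresh sequences that do. Then
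$$\mathbb EZ_G\le w(G)\,(w(G)/B)^{k-1}\le w(G)\,r^{-4}.$$

Suppose that $G$ puts weight at least $k^q$ in some bucket. When we build a fresh sequence within that bucket, at most $(k-1)^q$ points are forbidden at each step. The available points always have total weight at least one, so $Z_G\ge1$. By Markov's inequality, this happens for some group with probability at most $2r^{-3}$.

*Adding the groups.* Reveal the labels of the characters that were never picked, and then those of the picked characters in reverse order. The buckets of all points in a group are determined when its character is revealed.

Fix a bucket, and let $\xi_G$ be the minimum of one and $k^{-q}$ times the weight that $G$ puts there. Given the earlier labels, $\xi_G$ has mean at most $w(G)/(k^qB)$. Since $e^\xi\le1+2\xi$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_G\xi_G\Big)\le\exp\Big(\frac{4r}{k^qB}\Big)\le r .$$
Hence $\sum_G\xi_G\ge(q+4)\log r$ with probability at most $r^{-q-3}$.

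There are at most $B^q\le r^q$ buckets. Except with probability $3r^{-3}\le r^{-2}$, all of them have weight at most $k^q(q+4)\log r$. ∎

## Appendix B. Proof of Lemma 5.2

(a) The contributions of the buckets to $V^\top SS^\top z$ are independent. That of bucket $\beta$ has mean $V_\beta^\top z_\beta$ and total variance
$$\frac1t\Big(\|V_\beta\|^2\|z_\beta\|^2+\|V_\beta^\top z_\beta\|^2\Big)\le\frac{\mu+1}t\|z_\beta\|^2 .$$
The means sum to zero, which proves (a).

(b) Write the columns of $V^\top S$ as $Q_\alpha\xi_\alpha$. Here the $\xi_\alpha$ are independent standard Gaussian vectors, and $Q_\alpha=V_\beta^\top/\sqrt t$ for the bucket $\beta$ of column $\alpha$. Thus
$$\sum_\alpha Q_\alpha Q_\alpha^\top=I,\qquad\|Q_\alpha\|^2\le\mu/t,\qquad\|Q_\alpha\|_2^2\le1/t .$$

Let $\xi$ collect all the $\xi_\alpha$. For a polynomial vector field $F$, put $\delta F=\xi\cdot F-\operatorname{div}F$. Gaussian integration by parts gives, for every polynomial $\phi$,
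$$\mathbb E[\phi\,\delta F]=\mathbb E[\nabla\phi\cdot F],\qquad
\mathbb E(\delta F)^2=\mathbb E\|F\|^2+\mathbb E\sum_{i,i'}\partial_iF_{i'}\,\partial_{i'}F_i . \tag{B.1}$$
The Hermite expansion gives $\mathbb E\|\nabla\phi\|^2\le2h\,\mathbb E\phi^2$ when $\deg\phi\le2h$.

Let $f$ be an $\mathbb R^k$-valued polynomial of degree at most $2h$, with $\mathbb E\|f\|^2=1$. Write
$$f^\top Q_\alpha\xi_\alpha=u_\alpha+v_\alpha,\qquad u_\alpha=\delta_\alpha(Q_\alpha^\top f),\qquad v_\alpha=\operatorname{div}_\alpha(Q_\alpha^\top f),$$
where the subscripts indicate the variables $\xi_\alpha$. Let $J_\alpha$ be the Jacobian of $f$ in these variables. By (B.1),
$$\big|\mathbb E\|u\|^2-1\big|\le\sum_\alpha\mathbb E\|Q_\alpha^\top J_\alpha\|^2\le2h/t\le\eta^2 .$$

To bound $v$, define vector fields $F^1,\dots,F^k$ by $F^b_{\alpha,i}=(Q_\alpha)_{bi}\,v_\alpha$. The first identity in (B.1) gives
$$\mathbb E\|v\|^2=\sum_b\mathbb E[\nabla f_b\cdot F^b]=\sum_b\mathbb E[f_b\,\delta F^b].$$
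The second gives
$$
\begin{aligned}
\sum_b\mathbb E(\delta F^b)^2
&=\sum_\alpha\|Q_\alpha\|^2\,\mathbb Ev_\alpha^2+\sum_{\alpha,\alpha'}\mathbb E\langle Q_\alpha\nabla_\alpha v_{\alpha'},\,Q_{\alpha'}\nabla_{\alpha'}v_\alpha\rangle\\
&\le\frac\mu t\,\mathbb E\|v\|^2+\frac1t\sum_\alpha\mathbb E\|\nabla v_\alpha\|^2
\le\eta^2\,\mathbb E\|v\|^2 .
\end{aligned}
$$
By Cauchy–Schwarz, $\mathbb E\|v\|^2\le\eta^2$. Since $f^\top Mf=\|u+v\|^2$, we obtain
$$\big|\mathbb E\,f^\top(M-I)f\big|\le2\eta^2+2\eta\sqrt{1+\eta^2}\le5\eta .$$

The symmetric bilinear form $(f,\tilde f)\mapsto\mathbb E\,\tilde f^\top(M-I)f$ therefore has norm at most $5\eta$ on polynomials of degree at most $2h$. Taking $\tilde f=(M-I)f$ shows that multiplication by $M-I$ has $L^2$ norm at most $5\eta$ on polynomials of degree at most $2h-2$. Applying this $h$ times to each coordinate vector yields
$$\mathbb E\operatorname{tr}(M-I)^{2h}\le k(5\eta)^{2h}.$$
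Markov's inequality proves (b). ∎

## Appendix C. Proof of Theorem 7.2

Put $b=n/P^{1/d}\ge2r$. Some processor $u$ owns a set $A$ of at least $b^d$ positions.

(a) Condition on the layout, which does not change the law of the test matrices. Any given set of at most $r$ rows of $\Omega_j$ is independent with probability at least $3/4$. To see this, apply validity to the tensor whose corresponding fibers are distinct coordinate vectors and whose other fibers vanish. Hence $R\ge\frac34R'$, where
$$R'=\max_j\sum_i\min\{|A_j(u,i)|,\ r\}.$$

In each mode, at most $R'/r$ slices contain $r$ or more points of $A$. The other slices together contain at most $R'$ points. So $b^d\le(R'/r)^d+dR'$, and
$$R'\ge\min\{2^{-1/d}rb,\ b^d/(2d)\}=2^{-1/d}rb .$$
Since $\frac34\,2^{-1/d}\ge\frac12$, this proves (a).

(b) To *compress* a set in mode $k$, move its points on each mode-$k$ fiber to the first positions of that fiber. Let $D$ be the result of compressing $A$ in modes $1,\dots,d$ in order. The slices produced by the first compression are nested, and compression preserves inclusion. By induction, $D$ is closed under decreasing coordinates.

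Suppose that the matrices $\Theta_k\in\mathbb R^{s_k\times n}$ have no vanishing minors. We claim that the columns of $\Theta_1\otimes\dots\otimes\Theta_d$ indexed by $A$ have rank at least
$$\big|D\cap([s_1]\times\dots\times[s_d])\big| .$$

Let $A_c$ be the set of $y\in[n]^{d-1}$ whose mode-1 fiber contains at least $c$ points of $A$. Let $\vartheta_y$ be column $y$ of $\Theta_2\otimes\dots\otimes\Theta_d$. For $c\le s_1$ and $y\in A_c$, the span of the chosen columns contains a vector $v\otimes\vartheta_y$ in which the first nonzero entry of $v$ is in position $c$. By block triangularity, the rank is at least
$$\sum_{c\le s_1}\operatorname{rank}\{\vartheta_y:y\in A_c\}.$$
The claim follows by induction on the number of modes.

The map $\mathcal X\mapsto Y_j$ is a Kronecker product with the identity in mode $j$. Replacing that identity by a generic invertible matrix changes no ranks. The Gaussian factors almost surely have no vanishing minors. Hence, for every $j$,
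$$\big|\{x\in D:\ x_k\le s\text{ for all }k\ne j\}\big|\le R. \tag{C.1}$$

Now consider the points of $D$ whose coordinates exceed $s$ in exactly the modes of a set $J$, with $|J|=k\ge1$. For each value $z$ of the other coordinates, let $e_j(z)$ be the largest $j$th coordinate of such a point, or zero if there is none. Since $D$ is closed downward, (C.1) gives $s^{k-1}\sum_ze_j(z)\le R$ for $j\in J$. The number of these points is therefore at most
$$\sum_z\prod_{j\in J}e_j(z)\le(R/s^{k-1})^k .$$
There are at most $R$ points with $J=\emptyset$. Thus $b^d\le2^d(R/s^{k-1})^k$ for some $1\le k\le d$. Using $b\ge s^{d-1}$, we conclude that
$$R\ge2^{-d}s^{k-1}b\cdot b^{(d-k)/k}\ge2^{-d}s^{d-1}b .\qquad∎$$

## Appendix D. Proof of Lemma 7.3

If $\nu\ge2\rho$, the Chernoff bound gives $\Pr[N\le\rho]\le e^{-\nu/8}$, which suffices for $r\ge64$.

Otherwise $\rho\ge1$, and
$$4<\frac{8\rho}\nu\le\Big(\frac L{4d\rho}\Big)^{d-2}.$$
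In particular, $\nu<2\rho<L/(2d)\le r^{1/4}$.

Since $f\ge2\rho$, we can form $\rho+1$ disjoint groups of at least $f/(4\rho)$ trials. Each contains a success with probability at least $1-e^{-\nu/(4\rho)}\ge\nu/(8\rho)$. Using $\rho\log(a/\rho)\le a/e$, we obtain
$$\Pr[N>\rho]\ge\Big(\frac\nu{8\rho}\Big)^{2\rho}\ge\exp\Big(-2(d-2)\,\rho\log\frac L{4d\rho}\Big)\ge r^{-1/4}\ge\frac\nu{\sqrt r}.$$
The lemma follows from $1-x\le e^{-x}$. ∎

## References

1. R. Minster, Z. Li, and G. Ballard, *Parallel randomized Tucker decomposition algorithms*, arXiv:2211.13028.
2. H. Al Daas, G. Ballard, L. Grigori, S. Kumar, and K. Rouse, *Communication lower bounds and optimal algorithms for multiple tensor-times-matrix computation*, arXiv:2207.10437.
3. N. Vannieuwenhoven, R. Vandebril, and K. Meerbergen, *A new truncation strategy for the higher-order singular value decomposition*, SIAM J. Sci. Comput., 34 (2012).
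4. N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness*, SIAM Rev., 53 (2011).
5. Y. Sun, Y. Guo, C. Luo, J. Tropp, and M. Udell, *Low-rank Tucker approximation of a tensor from streaming data*, arXiv:1904.10951.
6. A. K. Saibaba, B. D. Verma, and G. Ballard, *Improved analysis of Khatri-Rao random projections and applications*, arXiv:2507.23207.
7. O. A. Malik and S. Becker, *Low-rank Tucker decomposition of large tensors using TensorSketch*, NeurIPS, 2018.
8. R. Pagh, *Compressed matrix multiplication*, ACM Trans. Comput. Theory, 5 (2013).
9. R. S. Srinivasa, M. A. Davenport, and J. Romberg, *Localized sketching for matrix multiplication and ridge regression*, 2020.
10. *Block leverage score homogenizers for parallel, optimal-dimension subspace embeddings*, arXiv:2612.18422.
11. C. Camaño, E. N. Epperly, R. A. Meyer, and J. A. Tropp, *Faster linear algebra algorithms with structured random matrices*, arXiv:2508.21189.
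12. M. Pătraşcu and M. Thorup, *The power of simple tabulation hashing*, J. ACM, 59 (2012).
13. U. Haagerup and G. Pisier, *Bounded linear operators between C\*-algebras*, Duke Math. J., 71 (1993).
14. G. Ballard, N. Knight, and K. Rouse, *Communication lower bounds for matricized tensor times Khatri-Rao product*, arXiv:1708.07401.
15. H. Abelson, *Lower bounds on information transfer in distributed computations*, J. ACM, 27 (1980).
16. C. Ju, Y. Zhang, and E. Solomonik, *Communication lower bounds for nested bilinear algorithms via rank expansion of Kronecker products*, Found. Comput. Math.
17. J. Nelson and H. L. Nguyễn, *Sparsity lower bounds for dimensionality reducing maps*, STOC, 2013.
18. A. Darte, J. Mellor-Crummey, R. Fowler, and D. Chavarría-Miranda, *Generalized multipartitioning of multi-dimensional arrays for parallelizing line-sweep computations*, J. Parallel Distrib. Comput., 63 (2003).
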